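# The Strength of Tolerating One Error: Boosting to the Optimal Threshold in Nearly Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire's boosting construction repeatedly applies one rule, the vote of three hypotheses, which tolerates one wrong argument. For lists of labels, or for hypotheses that must keep their form, the corresponding rule may tolerate only one wrong argument among $k+1$. Compositions of such a rule cannot in general tolerate a fraction $1/k$ of wrong hypotheses. For $k\ge3$, recursive error reduction cannot even approach this threshold with a fixed step.

We show that, for every fixed $k\ge 2$, any $n$ hypotheses can be combined in depth $O(\log n\log\log n)$ so that the result is right wherever fewer than $n/k$ of them are wrong. The circuit is built deterministically in polynomial time, and its depth is within a factor $O(\log\log n)$ of optimal. For $k\ge3$ the best previous depth was $O(\log^2n)$, even without a requirement of efficient construction. The result gives boosting from error $1/k-\gamma$ with any such rule, as well as shallow networks for exact centerpoints in fixed dimension. It also answers a question from secure multiparty computation up to the factor $\log\log n$.

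**Keywords.** Boosting, weak learnability, many-valued concepts, threshold circuits, multiparty communication.

## 1. Introduction

Schapire (1990) proved that a learner with error $1/2-\gamma$ on every distribution can be converted into one with error $\epsilon$. His final hypothesis is a tree of three-way votes, of depth $O(\log(1/\gamma)+\log\log(1/\epsilon))$. His bounds on time, space and hypothesis size are all exponential in this depth, so they all depend on its being logarithmic.

He also identified two limitations. The vote need not preserve the form of the hypotheses, and beating a random guess is not enough to boost a many-valued concept. In both settings a weaker rule is sometimes available. From $k+1$ lists of $k-1$ labels we can form one such list that keeps every label missed at most once. From $d+2$ linear classifiers with $d$ parameters we can form one linear classifier that is right wherever at most one of them is wrong.

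We call any rule that tolerates one wrong argument among $k+1$ a *$k$-combiner*. This paper asks how much boosting can be obtained from that property alone, and in what depth.

The limit on the tolerable fraction of errors is $1/k$. The depth needed to reach this limit has been studied for another purpose. In secure computation, four parties can emulate one honest party if at most one of them is corrupt, and such emulations can be nested (Hirt and Maurer, 2000). Cohen et al. (2013) sought logarithmic-depth nestings with optimal tolerance. For $k\ge3$ they obtained logarithmic depth when the fraction of faults is below $1/k$ by a margin $\Theta(1/\sqrt{\log n})$, and linear depth at the exact threshold. Kozachinskiy and Podolskii (2020) reduced the latter to $O(\log^2n)$, with circuits of polynomial size.

For $k=2$, depth $O(\log n)$ is known. It follows from the probabilistic method of Valiant (1984), and Kozachinskiy and Podolskii made it explicit using the sorting network of Ajtai, Komlós and Szemerédi (1983). Schapire and Valiant both iterate a fixed step that moves the error away from the threshold. For $k\ge3$ there is no such step: every nontrivial fixed circuit makes independent errors of rate just below $1/k$ worse (Lemma 2).

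Our main result reaches the exact threshold, for every fixed $k$, in depth $O(\log n\log\log n)$ and polynomial size. Written out as a tree, the circuit has size $n^{O(\log\log n)}$, where the previous bound was $n^{O(\log n)}$. We do not obtain depth $O(\log n)$, and that question remains open for $k\ge3$.

We use the connection between these circuits and communication games found by Kozachinskiy and Podolskii, which extends that of Karchmer and Wigderson (1990). In the game, $k$ players each hold fewer than $n/k$ points out of $n$, and they must find a point that nobody holds. Binary search does this with $\log n$ comparisons of $\log n$-bit counts.

The new ingredient is a search that reads only a few digits of most counts. It makes mistakes, but each recursive call returns an answer that is either right or wrong by a large amount. A large mistake shows that a discarded interval is better than the interval being sought, so no work has to be repeated. Brodal and Husfeldt (1996) used low-order digits of counts in a two-player game without a monotonicity requirement. Checking a computation at many scales is familiar from interactive coding (Schulman, 1992).

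Sections 3 and 4 prove the main result. Section 5 derives a boosting theorem, and Section 6 applies the results to particular combiners.

## 2. Preliminaries

Throughout, $k\ge2$ is fixed, and constants and degrees of polynomials may depend on $k$. We write $\lg$ for $\log_2$, $[k]$ for $\{1,\dots,k\}$, and $\kappa$ for $\lceil\lg k\rceil$.

Let $\mathcal H$ be a set of hypotheses, each of which is either *right* or *wrong* on each labeled example. We assume that a learner can tell which. The *error* of a hypothesis under a distribution is the probability that it is wrong. A *$k$-combiner* is a map $G:\mathcal H^{k+1}\to\mathcal H$ whose value is right on every example on which at most one of its arguments is wrong.

A *$k$-gate* takes $k+1$ bits and outputs 1 exactly when at most one of them is 0. A *$k$-circuit* is an acyclic circuit of $k$-gates on variables $z_1,\dots,z_n$, without constants or negations. A value may be used any number of times. The circuit *accepts* $z$ if it outputs 1.

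An input is *admissible* if fewer than $n/k$ of its bits are 0. A circuit is *tolerant* if it accepts every admissible input.

Suppose we replace the variables of a tolerant circuit by hypotheses and its gates by a $k$-combiner. Given an example, let $z_i=1$ if the $i$th hypothesis is right on it. By induction, every gate with value 1 carries a hypothesis that is right. The output is therefore right wherever fewer than $n/k$ of the hypotheses are wrong.

A tolerant circuit must use at least $n/k$ variables, since otherwise an admissible input could set all its variables to 0. Its depth is thus $\Omega(\log n)$. The following known fact (see Cohen et al., 2013) shows that the fraction $1/k$ cannot be raised.

LEMMA 1. Any $k$ inputs accepted by a $k$-circuit have a 1 in a common position. If $n=km+1$, a tolerant circuit accepts exactly the inputs with at most $m$ zeros.

*Proof.* Suppose a gate has value 1 on $k$ inputs. Each input makes at most one of the gate's $k+1$ arguments 0, so some argument has value 1 on all $k$. Descending in this way, we reach a variable.

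Let $n=km+1$. The admissible inputs are those with at most $m$ zeros. Any other input $z$ has at most $(k-1)m$ ones. Divide their positions into $k-1$ sets of size at most $m$, and take these as the zero sets of $k-1$ admissible inputs. These inputs and $z$ have no common 1, so $z$ is not accepted. ■

Earlier authors observed that Valiant's method fails for $k\ge3$. The standard argument behind Arrow's theorem shows that no fixed circuit can repair it.

LEMMA 2. Let $k\ge3$, and let a $k$-circuit compute a function other than a single variable. If its inputs are independently 0 with probability $1/k$, then its output is 0 with probability greater than $1/k$.

*Proof.* Call a set of positions *fatal* if the input with exactly these zeros is not accepted. The empty set is not fatal, and supersets of fatal sets are fatal. Assign the positions independently and uniformly to $k$ parts. By Lemma 1, at least one part is fatal. If the probability in question were at most $1/k$, then every assignment would have exactly one fatal part.

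Let $S$ be a minimal fatal set. Its complement is then not fatal. If $|S|\ge2$, split $S$ into two nonempty sets. These, the complement of $S$, and $k-3$ empty sets form an assignment with no fatal part. Hence $S=\{i\}$ for some $i$, and by monotonicity the circuit computes $z_i$. ■

By continuity, the output error of such a circuit still exceeds $1/k$ when the input error is slightly below $1/k$.

## 3. Tolerant circuits of nearly logarithmic depth

THEOREM 1. For every fixed $k\ge2$, there is a deterministic algorithm that, given $n\ge4$, runs in time polynomial in $n$ and outputs a tolerant $k$-circuit on $n$ variables of depth $O(\log n\log\log n)$.

This section develops the search procedure. Section 4 turns it into a circuit.

### 3.1. The search mechanism

A *table* $X$ is an array of real numbers $X_p(t)$, with rows $p\in[k]$ and columns $0\le t\le n$. Put

$$F_X(t)=\sum_{p=1}^kX_p(t)-(k-1)t,\qquad \Delta_X(a,b)=F_X(b)-F_X(a).$$

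We call $\Delta_X(a,b)$ the *rise* over $[a,b]$.

In the intended tables, each row lists the partial sums $z_1+\dots+z_t$ of some admissible input. Then $\Delta_X(0,n)\ge1$, and $\Delta_X(t-1,t)>0$ exactly when all $k$ inputs have a 1 in position $t$. We therefore seek a unit interval with positive rise. The proof will also use tables that are not of the intended kind.

A *claim* is a tuple of integers $C=(a,b,\ell,e)$ with $0\le a\le b\le n$ and $b-a\le\max(1,2^\ell)$. It is *true* for $X$ if $\Delta_X(a,b)\ge2^e$. We call $\ell$ its *scale*, $e$ its *exponent*, and $e-4\ell$ its *rank*. The rank can be increased by shortening the interval or by establishing a greater rise. When rises are bounded, a true claim of high enough rank must concern a unit interval.

For any integer $i$, *digit $i$* of a real number $x$ is $d_i(x)=\lfloor x/2^i\rfloor\bmod2$. For integers $u<v$,

$$x\equiv\sum_{i=u}^{v-1}d_i(x)2^i+\theta\pmod{2^v}\qquad\text{for some }0\le\theta<2^u. \tag{1}$$

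Adding an integer multiple of $2^v$ to $x$ changes no digit below $v$.

A *record* assigns values to finitely many digits of table entries. A table *agrees* with the record if its digits have these values. Our procedure keeps several records in memory. Let $w=\lceil\lg(n+1)\rceil$. The procedure *reads* digit $i$ of an entry as follows:

- If the digit is in memory, it copies the stored value.
- Otherwise, if $i\notin\{0,\dots,w-1\}$, it takes the value 0.
- Otherwise it asks for the digit and accepts either answer.

The records in memory therefore never contradict one another. A digit that has been erased, however, may get a different answer when it is asked for again. All our statements hold for arbitrary answers. This is what will allow a circuit of polynomial size.

### 3.2. A search algorithm

The procedure `Refine` in Figure 1 raises the rank of a claim by $2^j+1$. Its two recursive calls produce nested intervals, which cut the original interval into five pieces. If both calls return true claims, the middle piece is good enough. If either returns a false claim, we will see that another piece is good enough. The procedure chooses among the pieces by reading a window of $O(2^j)$ digits.

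```
Refine(j, C)

Input:   a level j ≥ 0 and a claim C = (a, b, ℓ, e)
Return:  a claim C′ = (a′, b′, ℓ′, e′) and a record R′

  g ← 2^j + 1
  if j = 0 then
     t ← ⌊(a + b)/2⌋
     the pieces are [a,t], [t,b], both with scale ℓ − 1
  else
     (C₁, R₁) ← Refine(j − 1, C),   where C₁ = (a₁, b₁, ℓ₁, e₁)
     (C₂, R₂) ← Refine(j − 1, C₁),  where C₂ = (a₂, b₂, ℓ₂, e₂)
     the pieces are [a,a₁], [a₁,a₂], [a₂,b₂], [b₂,b₁], [b₁,b],
        with scales ℓ, ℓ₁, ℓ₂, ℓ₁, ℓ

  u ← e − 3·2^j − κ;   v ← e + 2g + 5;   Q ← 2^v
  read digits u, …, v − 1 in every row at every endpoint of a piece,
     forming a record R
  for each endpoint t:
     E(t) ← Σ_p Σ_{u ≤ i < v} (digit i of X_p(t) in R)·2^i − (k − 1)t

  for each piece [c,d], with scale λ:
     f ← e + g + 1 − 4(ℓ − λ)
     y ← the number in (−Q/8, 7Q/8] congruent to E(d) − E(c) modulo Q
     the piece passes if y ≥ (3/4)·2^f

  if some piece passes then C′ ← (c, d, λ, f − 1) for the first such piece
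  else C′ ← (a, b, ℓ, e + g)
  R′ ← the part of R in columns a, b, a′, b′
  erase R, and also R₁ and R₂ if j > 0
  return (C′, R′)
```

*Figure 1.* The procedure `Refine`. Pieces of length zero are allowed.

The full procedure, `Search`, has four steps. Let $J$ be the least integer with $2^J\ge5w+\kappa$.

1. Read digits $0,\dots,w-1$ in every row of columns $0$ and $n$, and keep them.
2. Call `Refine`$(J,(0,n,w,0))$. Keep the returned record, and let $[a',b']$ be the returned interval.
3. Read digits $0,\dots,w-1$ in every row of columns $a'$ and $b'$, and keep them. For $t\in\{0,n,a',b'\}$, let $x_p(t)$ be the integer with the digits read.
4. If some $p$ satisfies $x_p(0)\ne0$, or $x_p(n)\le n-n/k$, or $x_p(b')-x_p(a')>b'-a'$, then *reject row $p$* for the least such $p$. Otherwise *name position $b'$*.

### 3.3. Correctness

LEMMA 3. Suppose `Refine`$(j,C)$ returns $(C',R')$, and let $g=2^j+1$.

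(a) $C'$ is a claim with $[a',b']\subseteq[a,b]$ and $\ell-2^j\le\ell'\le\ell$. Its rank exceeds that of $C$ by exactly $g$.

(b) Let $X$ be any real table that agrees with $R'$ and for which $C$ is true. Then either $C'$ is true for $X$, or

$$\Delta_X(a',b')\le-2^{e+2g+1}.$$

*Proof.* We use induction on $j$. Associate with each piece the *candidate* $(c,d,\lambda,f)$, in the notation of Figure 1. Each candidate is a claim with $0\le\ell-\lambda\le2^j$. This is immediate for $j=0$, and follows from the inductive hypothesis otherwise. Each candidate's rank exceeds that of $C$ by $g+1$. Part (a) follows for both possible choices of $C'$.

We also have $e-3\cdot2^j+2\le f\le e+g+1$. Since $g\ge2$, this gives

$$k2^u\le2^{f-2}\le Q/256. \tag{2}$$

We next establish the following statement.

$(*)$ *If a real table agrees with $R$ and makes $C$ true, then it makes some candidate true.*

For $j=0$, both candidates have exponent $e-1$ and their rises sum to at least $2^e$, so $(*)$ holds.

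For $j\ge1$, put $h=2^{j-1}+1$, so that $2h=g+1$ and $h\ge2$. By (a), the exponents $e$ and $e_1$ given to the two recursive calls both lie between $e-3\cdot2^{j-1}$ and $e+h$. Every digit position in $R_1$ or $R_2$ is therefore at least $u$, and less than

$$e+3h+5\le e+4h+3=v.$$

The columns of $R_1$ and $R_2$ are endpoints of pieces, and both records are in memory when $R$ is read. Thus $R$ contains both, and we may apply (b) to both calls. There are three cases.

- *$C_1$ is false.* The rise over $[a_1,b_1]$ is at most $-2^{e+2h+1}$, while the rise over $[a,b]$ is positive. So the first or fifth piece rises by at least $2^{e+2h}$. Both of their candidates have exponent $e+2h$.
- *$C_1$ is true and $C_2$ is false.* In the same way, the second or fourth piece rises by at least $2^{e_1+2h}$. Both of their candidates have exponent $e_1+h$.
- *$C_1$ and $C_2$ are true.* The middle candidate has the same interval, scale and rank as $C_2$, so it equals $C_2$.

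This proves $(*)$.

Now consider a piece $[c,d]$ and a table $X$ that agrees with $R$ in columns $c$ and $d$. By (1),

$$\Delta_X(c,d)=y+\eta+\nu Q,\qquad|\eta|<k2^u,\quad\nu\in\mathbb Z. \tag{3}$$

If $c=d$, then $y=\eta=\nu=0$.

Let $X$ be as in (b), and suppose first that $C'$ comes from a piece that passes. Then (3) applies to that piece. If $\nu\ge0$, then by (2) its rise is at least $\frac34 2^f-2^{f-2}=2^{f-1}$, so $C'$ is true. If $\nu<0$, its rise is at most

$$-Q/8+Q/256<-Q/16=-2^{e+2g+1}.$$

Suppose instead that no piece passes. Both $C$ and $C'$ then concern only columns $a$ and $b$. We may therefore alter the other columns of $X$ so that it agrees with all of $R$.

Working from left to right, add integer multiples of $Q$ to the first row at the endpoints of the pieces, so as to make $\nu=0$ in (3) for every piece. The resulting table $X^*$ still agrees with $R$. Since no piece passes, (2) shows that each piece satisfies

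$$-33Q/256<\Delta_{X^*}(c,d)<2^f.$$

Thus no candidate is true for $X^*$. By $(*)$, neither is $C$, and so

$$\Delta_{X^*}(a,b)<2^e\le\Delta_X(a,b).$$

These two rises are congruent modulo $Q$, so they differ by at least $Q$. As there are at most five pieces,

$$\Delta_X(a,b)\ge Q+\Delta_{X^*}(a,b)>Q-165Q/256>Q/4\ge2^{e+g}.$$

Hence $C'$ is true for $X$. ■

At the top level, the second alternative in (b) requires a larger fall than the entries permit.

LEMMA 4. If `Search` names position $b'$, then $a'=b'-1$ and $x_p(b')-x_p(a')=1$ for every row $p$.

*Proof.* Let $X$ have entries $x_p(t)$ in columns $0,n,a',b'$ and zeros elsewhere. It agrees with the returned record, because all records in memory are consistent and all recorded digits outside $0,\dots,w-1$ are zero. No row was rejected, so $\Delta_X(0,n)$ is a positive integer. The initial claim is therefore true for $X$.

The entries lie in $[0,2^w)$ and $n<2^w$, so

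$$|\Delta_X(a',b')|<2^{w+\kappa+1}.$$

Here $g=2^J+1\ge5w+\kappa+1$, which rules out the second alternative of Lemma 3(b). The returned claim is thus true, and $e'<w+\kappa+1$. By Lemma 3(a),

$$e'=g-4w+4\ell'\ge w+\kappa+1+4\ell'.$$

Hence $\ell'<0$ and $b'-a'\le1$. The rise is a positive integer, so $b'-a'=1$ and the $k$ differences $x_p(b')-x_p(a')$ sum to at least $k$. None exceeds 1, since no row was rejected. They all equal 1. ■

### 3.4. Analysis

We count every reading of a digit as a step, whether or not the digit is asked for. Endpoints are read with multiplicity and in a fixed order.

LEMMA 5. All runs of `Search` have the same number of steps, which is $O(\log n\log\log n)$. The row read at a given step is the same in all runs.

*Proof.* The pattern of recursive calls does not depend on the answers. There are $2^{J-j}$ calls at level $j$. Each reads $v-u=5\cdot2^j+7+\kappa$ digits per entry, in $k$ rows and six columns (three if $j=0$). The total is at most

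$$4kw+\sum_{j=0}^J2^{J-j}\cdot6k(5\cdot2^j+7+\kappa)=O(J2^J),$$

and $2^J=O(\log n)$. ■

In particular, the $k$-player game of Section 1 can be solved with $O(\log n\log\log n)$ bits. Player $p$ supplies the digits of row $p$.

### 3.5. Space complexity

The *outcome* of a call is the index of its first passing piece, or the fact that none passes. The *state* of `Search` between steps consists of the number of steps taken, the outcomes of all completed calls, and the values of the digits in memory.

LEMMA 6. The state determines the rest of the computation as a function of the future answers. It can be written in $O(\log n)$ bits, and its successors can be computed in time polynomial in $n$.

*Proof.* The claim returned by a call depends only on its input claim, the claims returned by its recursive calls, and its outcome. The outcomes therefore determine all claims made so far. Together with the step number, they also determine which digits are stored.

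There are fewer than $2^{J+1}$ calls, each with at most six outcomes. At most one call per level is active, and an active call at level $j$ holds $O(2^j)$ digits. `Search` itself holds $O(2^J)$ more. The total is $O(2^J)=O(\log n)$ bits. All arithmetic is on dyadic rationals with $O(\log n)$ bits. ■

## 4. Turning the search into a circuit

The conversion follows the method of Kozachinskiy and Podolskii (2020). We give it in full, including the treatment of rejected rows.

Arrange the reachable states in layers according to the number of steps taken. Say that an input $z$ *matches row $p$* of a state if every stored digit of every entry $X_p(t)$ equals the corresponding digit of $z_1+\dots+z_t$. The layers have three properties.

- **(P1)** Every input matches every row of the initial state.
- **(P2)** If the next step reads row $q$, a state $s$ has successors $\operatorname{next}(s,0)$ and $\operatorname{next}(s,1)$, which coincide if the digit is not asked for. An input that matches row $p\ne q$ of $s$ matches row $p$ of both successors. An input that matches row $q$ of $s$ matches row $q$ of at least one.
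- **(P3)** If a final state rejects row $p$, no admissible input matches its row $p$. If it names position $t$, every input that matches at least one of its rows has $z_t=1$.

Property (P1) holds because the memory starts empty. For (P2), note that partial sums have no nonzero digits outside $0,\dots,w-1$, and that copying or erasing digits cannot destroy a match. Property (P3) follows from the rejection rule and Lemma 4.

We also need the following recursion, which is essentially that of Hirt and Maurer (2000).

LEMMA 7. Let $\Omega$ be a nonempty finite set, and let there be a variable $W_\omega$ for each $\omega\in\Omega^k$. There is a $k$-circuit that outputs 1 whenever some $o\in\Omega$ satisfies $W_\omega=1$ for all tuples $\omega$ containing $o$. Its size depends only on $k$ and $|\Omega|$.

*Proof.* For each nonempty $S\subseteq\Omega$ we build a circuit that outputs 1 whenever $S$ contains such an element $o$. If $|S|\le k$, take $W_\omega$ for a tuple listing all elements of $S$. Otherwise choose $k+1$ distinct elements of $S$, and apply a $k$-gate to the circuits for the $k+1$ sets obtained by deleting one of them. At least $k$ of these sets contain $o$. ■

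*Proof of Theorem 1.* An *array* $M$ assigns a state $M[\beta]$ to each $\beta\in[k]^k$, all from the same layer. Call $\alpha\in[k]^k$ an *anchor* of $z$ in $M$ if, for all $p$ and $\beta$,

$$\beta_p=\alpha_p\quad\Longrightarrow\quad z\text{ matches row }p\text{ of }M[\beta].$$

Working backward through the layers, we construct for every array $M$ a circuit $\Phi_M$ that accepts every admissible input having an anchor in $M$.

*The last layer.* Let $\Omega$ consist of those $\alpha$ for which there are no $p$ and $\beta$ such that $\beta_p=\alpha_p$ and $M[\beta]$ rejects row $p$. By (P3), every anchor of an admissible input lies in $\Omega$. If $\Omega$ is empty, take $\Phi_M=z_1$.

Otherwise, given $\omega=(\alpha^1,\dots,\alpha^k)\in\Omega^k$, put $\beta=(\alpha^1_1,\dots,\alpha^k_k)$. For each $p$, the state $M[\beta]$ cannot reject row $p$, because $\alpha^p\in\Omega$. It therefore names a position $t$, and we set $W_\omega=z_t$. If some $\alpha^p$ is an anchor of $z$, then $z$ matches row $p$ of $M[\beta]$, so $W_\omega=1$. Lemma 7 now supplies $\Phi_M$.

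*An earlier layer.* Suppose the next step reads row $q$. Let $\Omega$ consist of all pairs $(\alpha,\sigma)$ with $\alpha\in[k]^k$ and $\sigma:[k]^k\to\{0,1\}$. Call such a pair *valid* for $z$ if $\alpha$ is an anchor of $z$ in $M$, and $z$ matches row $q$ of $\operatorname{next}(M[\beta],\sigma(\beta))$ whenever $\beta_q=\alpha_q$. By (P2), every anchor extends to a valid pair.

For $\omega=((\alpha^1,\sigma^1),\dots,(\alpha^k,\sigma^k))$, define an array in the next layer by

$$M_\omega[\xi]=\operatorname{next}\bigl(M[\beta],\sigma^{\xi_q}(\beta)\bigr),\qquad\text{where }\beta_p=\alpha^{\xi_p}_p\text{ for all }p.$$

Suppose the $i$th pair of $\omega$ is valid for $z$. We claim that $(i,\dots,i)$ is an anchor of $z$ in $M_\omega$. If $\xi_p=i$, then $\beta_p=\alpha^i_p$, so $z$ matches row $p$ of $M[\beta]$. The match carries over to $M_\omega[\xi]$, by (P2) if $p\ne q$ and by validity if $p=q$. This proves the claim. Lemma 7, with $W_\omega=\Phi_{M_\omega}$, supplies $\Phi_M$.

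Finally, take the array whose entries all equal the initial state. By (P1), every input has an anchor in it, so its circuit is tolerant.

Each layer adds constant depth, so the depth is $O(\log n\log\log n)$ by Lemma 5. By Lemma 6 there are polynomially many states. An array has $k^k$ entries, a constant number, so there are polynomially many arrays. Each contributes a constant number of gates, and each $\Phi_M$ is built once and shared. The whole construction takes polynomial time. ■

## 5. Boosting with an arbitrary combiner

A *$(k,\gamma)$-weak learner*, where $0<\gamma\le1/k$, takes $m_0$ independent examples from any distribution on the examples of the target concept. With probability at least $1/2$, it returns a hypothesis in $\mathcal H$ with error at most $1/k-\gamma$.

We combine Theorem 1 with two standard tools, multiplicative reweighting (Freund and Schapire, 1997) and sample compression (Littlestone and Warmuth, 1986).

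THEOREM 2. Fix $k\ge2$, and suppose we have a $k$-combiner $G$ and a $(k,\gamma)$-weak learner. Given $0<\epsilon,\delta<1$, one can find, with probability at least $1-\delta$, a hypothesis in $\mathcal H$ with error at most $\epsilon$, using

$$m=\widetilde O\!\left(\frac{m_0}{\gamma^2\epsilon}\right)$$

examples. The hypothesis is formed from $T=\lceil2\gamma^{-2}\ln m\rceil$ weak hypotheses by a circuit of $T^{O(1)}$ applications of $G$, of depth $O(\log T\log\log T)$. The circuit depends only on $k$ and $T$.

Here $\widetilde O$ hides factors polylogarithmic in $m_0$, $1/\gamma$, $1/\epsilon$ and $1/\delta$. Note that $\log T=O(\log(1/\gamma)+\log\log m)$, which has the form of Schapire's depth bound.

*Proof.* Put $r=\lceil\lg(2T/\delta)\rceil$. Choose $m\ge4$, of the stated order, so that

$$m\ge Tm_0+\frac{T(m_0\ln m+\ln r)+\ln(2/\delta)}{\epsilon}. \tag{4}$$

Draw $m$ examples and give each weight 1. In each of $T$ rounds, run the weak learner $r$ times on the distribution proportional to the weights. Keep a hypothesis with weighted error at most $1/k-\gamma$, and multiply by $1+\gamma$ the weight of every example on which it is wrong. The probability that some round produces no such hypothesis is at most $T2^{-r}\le\delta/2$.

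If all rounds succeed, the final total weight is at most $m\exp(T\gamma(1/k-\gamma))$. An example on which at least $T/k$ hypotheses were wrong would have weight at least $\exp((T/k)(\gamma-\gamma^2/2))$. Comparing the two gives

$$T\gamma^2\left(1-\frac1{2k}\right)\le\ln m,$$

contrary to the choice of $T$. So fewer than $T/k$ hypotheses are wrong on each sample example. The circuit of Theorem 1, with its gates replaced by $G$, yields a hypothesis that is right on the whole sample.

To bound its error, fix in advance the random bits of all $Tr$ runs of the weak learner. The output is then determined by $Tm_0$ sample indices and a choice of one run per round. There are at most $(m^{m_0}r)^T$ such descriptions. For each description, the hypothesis is independent of the examples not indexed, and there are at least $m-Tm_0$ of these. The probability that some description gives a hypothesis that is right on the sample but has error above $\epsilon$ is thus at most

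$$(m^{m_0}r)^T(1-\epsilon)^{m-Tm_0}.$$

By (4), this is at most $\delta/2$. ■

## 6. Particular combiners

### 6.1. Many-valued concepts

Let a hypothesis assign to each instance a list of at most $k-1$ labels, and call it right if the list contains the true label. Given $k+1$ hypotheses, keep the labels that occur in at least $k$ of their lists. There are at most $(k+1)(k-1)/k<k$ such labels, so this rule is a $k$-combiner. For $k=2$ it is the three-way vote.

Lists can also be boosted by counting votes over all hypotheses at once (see Brukhim et al., 2023). Theorem 2 shows that the local rule is enough, in nearly logarithmic depth.

This example also shows that the threshold in Theorem 2 is sharp for constructions that only apply the combiner. Take a concept that uses $k$ labels, and consider the $k$ constant lists that omit one label. Under every distribution, one of them has error at most $1/k$. Every combination of them is again a constant list that omits a label. It has error at least $1/k$ when the labels are equally likely.

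### 6.2. Fixed hypotheses and centerpoints

Suppose hypotheses are points of $\mathbb R^d$, and the hypotheses that are right on any one example form a convex set. Linear classifiers have this property.

By Radon's theorem, any $d+2$ points can be divided into two groups whose convex hulls meet. A point of the intersection is called a *Radon point*. If at most one of the $d+2$ hypotheses is wrong, then one group consists entirely of right hypotheses, and so the Radon point is right. This is a $(d+1)$-combiner that preserves the form of the hypotheses.

Kamp et al. (2017) used this combiner for parallel learning, and Clarkson et al. (1996) used it to approximate centerpoints. Theorem 1 gives exact centerpoints from a shallow network whose wiring does not depend on the data.

COROLLARY 1. For fixed $d\ge1$ and any $n\ge4$, one can construct in polynomial time a circuit of depth $O(\log n\log\log n)$ with the following property. If its inputs are any $n$ points of $\mathbb R^d$, and each gate returns any Radon point of its $d+2$ arguments, then the output lies in every convex set that contains more than $dn/(d+1)$ of the inputs.

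*Proof.* Apply Theorem 1 with $k=d+1$. Given the convex set, regard a point as right if it lies in the set. ■

### 6.3. Threshold gates and secure computation

COROLLARY 2. Fix $k\ge2$ and let $n=km+1\ge4$. The function "at least $m+1$ of $n$" has a circuit of "at least 2 of $k+1$" gates, without constants or negations, that has depth $O(\log n\log\log n)$ and can be constructed in polynomial time. It has a formula over the same gates of size $n^{O(\log\log n)}$.

*Proof.* Use Theorem 1 and Lemma 1, and exchange 0 and 1 on every wire. Unfolding a circuit of depth $D$ gives a formula with at most $(k+1)^D$ leaves. ■

For $k\ge3$ this improves the depth $O(\log^2n)$ in Theorem 3 of Kozachinskiy and Podolskii (2020), while keeping polynomial size and construction time.

For $k=3$, these are the formulas that the player-emulation method of Cohen et al. (2013) needs in order to withstand any set of fewer than $n/3$ actively corrupt parties. The overhead of that method is exponential in the depth, so it falls from $n^{O(\log n)}$ to $n^{O(\log\log n)}$. This comparison concerns emulation only. Algebraic protocols with polynomial overhead are classical.

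For $k=2$ we obtain monotone circuits for majority. They are deeper than those obtained from the network of Ajtai, Komlós and Szemerédi, but use neither randomness nor expanders. Dobrokhotova-Maikova, Kozachinskiy and Podolskii (2023) record the problem of finding a simple deterministic construction of depth $o(\log^2n)$.

## 7. Conclusions and open problems

For fixed $k$, a rule that tolerates one error among $k+1$ hypotheses can be composed to tolerate every fraction of errors below $1/k$. The depth needed is within a doubly logarithmic factor of the obvious lower bound. This holds even for $k\ge3$, where no fixed step reduces independent errors near the threshold.

The main open problem is whether depth $O(\log n)$ is possible for $k\ge3$. The extra factor in our bound has a single source: each of the $O(\log\log n)$ levels of `Refine` reads $\Theta(\log n)$ digits in total. Removing the factor would give trees of polynomial size. A superlogarithmic lower bound would instead show that the three-way vote is inherently more efficient than these weaker combiners.

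A second problem is the dependence on $k$. The number of steps in `Search` is polynomial in $k$, but the conversion in Section 4 loses a factor that is at least exponential in $k$. Depth $\operatorname{poly}(k)\cdot\log n\log\log n$ would make Corollary 1 meaningful in growing dimension.
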